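\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of Consistency for K-Means Biclustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal biclustering splits the rows of a data matrix into groups and describes each group by its own set of columns. Fraiman and Li posed this task as the minimization of an empirical risk. They showed that, under a finite second moment, the risk of approximate minimizers tends to the optimal risk almost surely and in expectation. Their argument rests on the convergence of empirical measures in Wasserstein distance. In this paper, we prove the same theorem from the scalar strong law of large numbers, dominated convergence, and Minkowski's inequality. We round the rows to finitely many values, so that the true and empirical risks become finite sums that can be compared term by term. The resulting inequality gives both modes of convergence. No optimal transport, weak convergence, uniform integrability, or bound on the cluster centers is needed.
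\end{abstract}

\section{Introduction}\label{sec:intro}
The rows of a data matrix often resemble each other on only some of the columns. A group of tissue samples, for instance, may share the expression levels of certain genes and have little in common elsewhere. Biclustering looks for such groups of rows together with the columns that characterize them \citep{hartigan1972direct, cheng2000biclustering}. \citet{fraiman2020biclustering} proposed a variant of $k$-means for this purpose, in which the columns are partitioned and each cluster center lives on one part. Their main theorem says that minimizing the empirical risk, up to a vanishing error, is asymptotically as good as minimizing the true risk.

The difficulty in such a theorem is that neither the data nor the centers are bounded. Even with one column and one center $c$, the difference between the true and empirical risks is an affine function of $c$, which is unbounded unless the sample mean equals the true mean. The risks therefore need not converge uniformly. Earlier work offers three relevant techniques:
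\begin{enumerate}
    \item \emph{Confining the centers.} For ordinary $k$-means, \citet{pollard1981strong} shows that the empirically optimal centers eventually stay in a compact set, and then proves a uniform law of large numbers on that set. \citet{telgarsky2013moment} obtain finite-sample bounds along these lines from higher moments.
    \item \emph{Optimal transport.} The square root of the risk is Lipschitz in the distribution with respect to the $L_2$ Wasserstein distance $\gamma$ \citep{pollard1982quantization, linder2002learning, biau2008performance, liu2020convergence}. This is the route of \citet{fraiman2020biclustering}, and \citet{matabuena2022kernel} also use optimal transport for a kernel version of the problem. It reduces consistency to Lemma 4.2 of \citet{biau2008performance}, by which the distance $\gamma$ between the true and empirical distributions vanishes almost surely and in mean square. The standard way to that lemma combines weak convergence of empirical measures \citep{varadarajan1958convergence}, the description of Wasserstein convergence by weak convergence and moments \citep[Theorem 6.9]{villani2009optimal}, and a further integrability argument for the expectation.
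    \item \emph{Rounding the data.} Distances between true and empirical distributions can also be bounded by first mapping both to a finite set, an idea found already in \citet{dudley1969speed}. \citet{canas2012learning} and \citet{boissard2014mean} obtain rates for $\gamma$ in this way. One uses the triangle inequality for $\gamma$, and then has to transport one rounded distribution onto the other.
\end{enumerate}

Our proof is closest to the third technique, and the rounding step is borrowed from it. The simplification is that, after rounding, no mass has to be transported. Once every rounded value has been observed nearly as often as it should be, \emph{every} nonnegative function of that value has a true mean at most slightly larger, in ratio, than its empirical mean. The size of the function is irrelevant, and hence so is the location of the centers. Two familiar principles lie behind this observation: risk minimization needs uniform control in only one direction \citep{vapnik1998statistical}, and empirical means of nonnegative functions are much easier to bound from below than from above \citep{mendelson2015learning}.

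The theorem is due to \citet{fraiman2020biclustering}. What we contribute is a proof with the following two features:
\begin{enumerate}
    \item A termwise comparison of two finite sums takes the place of both the Wasserstein bound on the risk and the Wasserstein convergence theorem. The proof fits in about a page and quotes no result on clustering, empirical processes, or transport.
    \item Both conclusions are read off from one inequality, the first by taking limits and the second by taking $L_2$ norms. Convergence in expectation needs no separate truncation argument.
\end{enumerate}

In Section \ref{sec:theory}, we recall the problem and state the theorem. In Section \ref{sec:proof}, we prove it. In Section \ref{sec:discussion}, we comment on the scope of the argument.

\section{Problem Formulation and Consistency Result}\label{sec:theory}
We keep the notation of \citet{fraiman2020biclustering}. Fix integers $1 \le k \le m$. A column partition $\mathbf{I} = \{I_j\}_{1 \le j \le k}$ divides $\{1, \dots, m\}$ into $k$ nonempty sets. For $x \in \mathbb{R}^m$, write $x(I_j) = (x_i)_{i \in I_j} \in \mathbb{R}^{I_j}$. The space $\mathbb{R}^{I_j}$ carries the dimensionality-normalized norm
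\begin{equation*}
    \|u\|_{dn} = \frac{\|u\|_2}{\sqrt{|I_j|}}.
\end{equation*}
A clustering scheme is a column partition $\mathbf{I}$ together with centers $\mathbf{c} = \{c_j\}_{1 \le j \le k}$, where $c_j \in \mathbb{R}^{I_j}$. Under a probability distribution $\nu$ on $\mathbb{R}^m$, its clustering risk and the optimal clustering risk are
\begin{equation*}
    W(\mathbf{I}, \mathbf{c}, \nu) = \int \min_{1 \le j \le k} \|x(I_j) - c_j\|_{dn}^2 \, d\nu(x),
    \qquad
    W^*(\nu) = \inf_{\mathbf{I}} \inf_{\mathbf{c}} W(\mathbf{I}, \mathbf{c}, \nu).
\end{equation*}

The rows $X_1, X_2, \dots$ are independent copies of a random vector $X$ with distribution $\mu$, and $\mu_n$ denotes the empirical distribution of the first $n$ rows. Given a number $\delta_n \ge 0$, a scheme $(\mathbf{I}_n, \mathbf{c}_n)$ chosen from the data is called a $\delta_n$-minimizer of the empirical clustering risk when
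\begin{equation*}
    W(\mathbf{I}_n, \mathbf{c}_n, \mu_n) \le W^*(\mu_n) + \delta_n.
\end{equation*}
As usual, the choice is understood to be measurable, so that the expectation below is defined.

\begin{theorem}[{\citealp[Theorem 1]{fraiman2020biclustering}}]\label{thm:consistency}
Suppose that $\mathbb{E}\|X\|_2^2 < \infty$ and $\delta_n \to 0$. Then every sequence $(\mathbf{I}_n, \mathbf{c}_n)$ of $\delta_n$-minimizers satisfies
\begin{enumerate}
    \item $\lim_{n \to \infty} W(\mathbf{I}_n, \mathbf{c}_n, \mu) = W^*(\mu)$ a.s., and
    \item $\lim_{n \to \infty} \mathbb{E} W(\mathbf{I}_n, \mathbf{c}_n, \mu) = W^*(\mu)$.
\end{enumerate}
\end{theorem}

\section{Proof of the Consistency Result}\label{sec:proof}
Write $\|h\|_\nu = (\int h^2 \, d\nu)^{1/2}$. The risk of a scheme is $W(\mathbf{I}, \mathbf{c}, \nu) = \|f\|_\nu^2$, where
\begin{equation*}
    f(x) = \min_{1 \le j \le k} \|x(I_j) - c_j\|_{dn}
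\end{equation*}
is its \emph{distance function}. For each $j$ we have $\|x(I_j) - c_j\|_{dn} \le \|y(I_j) - c_j\|_{dn} + \|x - y\|_2$. Minimizing over $j$ gives
\begin{equation}\label{eq:lipschitz}
    0 \le f(x) \le f(y) + \|x - y\|_2 \qquad \text{for all } x, y \in \mathbb{R}^m.
\end{equation}
This is the only property of biclustering that we use. Taking $y = 0$ shows that $\|f\|_\mu < \infty$.

Next, we fix $\varepsilon > 0$ and round the data. Let $a_1 = 0, a_2, a_3, \dots$ be a dense sequence in $\mathbb{R}^m$. The distance from $x$ to $A = \{a_1, \dots, a_N\}$ is at most $\|x\|_2$ and tends to $0$ as $N \to \infty$. By dominated convergence, we can fix $N$ so that this distance, denoted by $r(x)$, satisfies $\|r\|_\mu \le \varepsilon$. Let $q(x)$ be the point of $A$ nearest to $x$, with ties going to the smallest index, and let $D$ be the diameter of $A$.

For $a \in A$, let $p(a) = \mu\{q = a\}$ and $p_n(a) = \mu_n\{q = a\}$ be its true and empirical frequencies. The event that some value is underrepresented in the sample is
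\begin{equation*}
    B_n = \left\{ p(a) > (1 + \varepsilon)^2 p_n(a) \text{ for some } a \in A \right\}.
\end{equation*}

\begin{lemma}\label{lem:compare}
For every realization of the sample and every function $f$ satisfying \eqref{eq:lipschitz},
\begin{equation*}
    \|f\|_\mu \le (1 + \varepsilon) \left( \|f\|_{\mu_n} + \|r\|_{\mu_n} \right) + \varepsilon + D \, \mathbf{1}_{B_n}.
\end{equation*}
\end{lemma}

\begin{proof}
If $B_n$ does not occur, then term by term
\begin{equation*}
    \|f \circ q\|_\mu^2 = \sum_{a \in A} p(a) f(a)^2 \le (1 + \varepsilon)^2 \sum_{a \in A} p_n(a) f(a)^2 = (1 + \varepsilon)^2 \|f \circ q\|_{\mu_n}^2.
\end{equation*}
If $B_n$ occurs, we use \eqref{eq:lipschitz} instead:
\begin{equation*}
    \|f \circ q\|_\mu \le \max_A f \le \min_A f + D \le \|f \circ q\|_{\mu_n} + D.
\end{equation*}
In both cases $\|f \circ q\|_\mu \le (1 + \varepsilon) \|f \circ q\|_{\mu_n} + D \, \mathbf{1}_{B_n}$. Finally, $|f - f \circ q| \le r$ by \eqref{eq:lipschitz}, so Minkowski's inequality gives $\|f\|_\mu \le \|f \circ q\|_\mu + \varepsilon$ and $\|f \circ q\|_{\mu_n} \le \|f\|_{\mu_n} + \|r\|_{\mu_n}$.
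\end{proof}

Since Lemma \ref{lem:compare} holds for all $f$ at once, we may apply it to a function chosen from the data.

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Put $w = W^*(\mu)^{1/2}$, and fix a nonrandom scheme whose distance function $g$ has $\|g\|_\mu \le w + \varepsilon$. Let $f_n$ be the distance function of $(\mathbf{I}_n, \mathbf{c}_n)$. By the definition of a $\delta_n$-minimizer, $\|f_n\|_{\mu_n} \le \|g\|_{\mu_n} + \sqrt{\delta_n}$. Lemma \ref{lem:compare} therefore yields
\begin{equation}\label{eq:main}
    w \le W(\mathbf{I}_n, \mathbf{c}_n, \mu)^{1/2} \le (1 + \varepsilon) \left( \|g\|_{\mu_n} + \|r\|_{\mu_n} + \sqrt{\delta_n} \right) + \varepsilon + D \, \mathbf{1}_{B_n}.
\end{equation}
The functions $g$ and $r$ do not depend on the data, so $\mathbb{E}\|g\|_{\mu_n}^2 = \|g\|_\mu^2$ and $\mathbb{E}\|r\|_{\mu_n}^2 = \|r\|_\mu^2$. Taking $L_2(\mathbb{P})$ norms in \eqref{eq:main} and using Minkowski's inequality, we get
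\begin{equation}\label{eq:mean}
    w \le \left[ \mathbb{E} W(\mathbf{I}_n, \mathbf{c}_n, \mu) \right]^{1/2} \le (1 + \varepsilon) \left( \|g\|_{\mu} + \|r\|_{\mu} + \sqrt{\delta_n} \right) + \varepsilon + D \, \mathbb{P}(B_n)^{1/2}.
\end{equation}

By the strong law of large numbers, almost surely $\|g\|_{\mu_n} \to \|g\|_\mu$, $\|r\|_{\mu_n} \to \|r\|_\mu$, and $p_n(a) \to p(a)$ for each $a \in A$. The inequality defining $B_n$ then fails for large $n$ if $p(a) > 0$, and it always fails if $p(a) = 0$. As $A$ is finite, $\mathbf{1}_{B_n} \to 0$ a.s., and consequently $\mathbb{P}(B_n) \to 0$.

Thus the right-hand sides of \eqref{eq:main} and \eqref{eq:mean} converge, the former almost surely, to the same constant
\begin{equation*}
    (1 + \varepsilon) \left( \|g\|_\mu + \|r\|_\mu \right) + \varepsilon \le (1 + \varepsilon)(w + 2\varepsilon) + \varepsilon.
\end{equation*}
This bound tends to $w$ as $\varepsilon$ runs through $1, 1/2, 1/3, \dots$, and only countably many null sets are discarded along the way. Hence \eqref{eq:main} proves the first statement and \eqref{eq:mean} proves the second.
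\end{proof}

\section{Discussion}\label{sec:discussion}
We have derived the consistency theorem of \citet{fraiman2020biclustering}, with its original hypotheses and both of its conclusions, by applying the law of large numbers to finitely many fixed functions for each $\varepsilon$. The argument never locates the centers, enumerates the column partitions, or asks whether the optimal risk is attained.

Because so little is used, the same proof covers other settings:
\begin{enumerate}
    \item The distance functions may be replaced by any fixed nonempty family of functions satisfying \eqref{eq:lipschitz}. One example is biclustering on graphs, suggested by \citet{fraiman2020biclustering}, where each $I_j$ must induce a connected subgraph.
    \item The space $\mathbb{R}^m$ enters only through its norm and a dense sequence. The proof therefore also gives the corresponding result for ordinary $k$-means in a separable Hilbert space \citep[Proposition 2.1]{biau2008performance}.
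    \item Independence enters only through the strong law. With Birkhoff's ergodic theorem in its place, both conclusions hold when the rows form a stationary ergodic sequence.
\end{enumerate}

The transport approach has a benefit of its own: known rates for the Wasserstein distance translate directly into rates for the risk when higher moments are available \citep{liu2020convergence}. Lemma \ref{lem:compare} is designed for consistency under a second moment alone, and we have not tried to extract rates from it.

\end{document}
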